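\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nonparametric hazard rate estimation in multi-phase models\\ with minimax choice of the inspection times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well the hazard rates of a progressive multi-phase model can be estimated when each of $m$ individuals is inspected at most $K$ times, and an inspection reveals only the current phase, without error. The sojourn times are independent. Their hazard rates are $\beta$-H\"older, $\beta\geq1$, and bounded away from zero on a compact interval. For every phase, and uniformly in $m$ and $K$, we prove that the minimax MISE over all estimators and all sequential designs is of order
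\[
m^{-2\beta/(2\beta+1)}+(mK^{\nu})^{-2\beta/(2\beta+1+\nu)},
\]
with an explicit integer $\nu$. If $K\geq4$, then $\nu=1$ for the first phase and $\nu=2$ for all others, and the rate is attained by close pairs of inspections drawn in advance. After the first phase, designs with a fixed minimal spacing cannot do better than $m^{-2\beta/(2\beta+5)}$, however many inspections they use. We also find the minimax rate for the hazard at the start of a phase. Finally, for fixed $K$ and $\beta$ unknown in a compact interval, two successive cohorts attain the optimal order of the MISE. Designs drawn in advance lose exactly a factor $\log m$ in sample size, except when $K=1$, or when $K=2$ and the phase is at least the third.
\end{abstract}

\section{Introduction}

Many processes in biology, medicine and reliability go through a succession of phases, and are described by the hazard rate of leaving each phase as a function of the time spent in it. An example is the two-phase model of aging of Tricoire and Rera \cite{TR}, in which flies enter a frail ``Smurf'' phase some time before they die. The death rate in this phase, and above all its value just after the transition, measures how abrupt the physiological decline is.

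When the sojourn times are observed, kernel smoothing estimates such a rate without a parametric model \cite{RH,WL}. For a $\beta$-H\"older hazard and $m$ individuals, the optimal mean integrated square error (MISE) is of order $m^{-2\beta/(2\beta+1)}$ \cite{HM}. Breuil and Kaaka\"i \cite{BK} recently developed this theory for associated kernels, with a bandwidth choice based on \cite{GL}. Their main application is the death rate of Smurf flies, for which they find a high peak at zero.

These results take the sojourn times as data. However, an assay or a medical visit only shows the phase of the individual at that moment. Both ends of a sojourn are then interval-censored. When the number of inspections is limited, one has to decide when to make them, and this decision comes before the choice of a kernel or a bandwidth.

Most of the nonparametric literature takes the inspection times as given. With one event and one inspection, a twice differentiable density or hazard is estimated at the rate $m^{-2/7}$ \cite{GJW}. With two inspections, occasional short gaps improve the estimation of the distribution function by a logarithmic factor \cite{Birge,GW}. Sojourn times censored at both ends go back to \cite{DL}, and were studied recently for incubation periods in \cite{Groeneboom}. The choice of the visit times has mainly been considered in parametric multi-state models \cite{CL,HB}, and bursts of close measurements are an established idea in longitudinal studies \cite{Nesselroade}.

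The closest minimax results come from estimation under communication constraints \cite{ACST,BHO}. If each observation is reduced to one of $K$ messages, the optimal MISE for a density is of order $m^{-2\beta/(2\beta+1)}+(mK)^{-2\beta/(2\beta+2)}$. This accounts for our rate in the first phase when $K\geq2$. For later phases, counting messages does not give the right exponent. To our knowledge, the minimax rates over all inspection designs were not known for these phases.

\medskip
In this paper, we first prove that the minimax MISE for the $j$-th phase, over all estimators and all sequential designs with at most $K$ inspections per individual, is of order
\begin{equation}\label{eq:rate}
\rho_\nu(m,K)=m^{-\frac{2\beta}{2\beta+1}}+(mK^{\nu})^{-\frac{2\beta}{2\beta+1+\nu}},
\end{equation}
where $\nu=\nu(j,K)$ is given by
\begin{equation}\label{eq:nu}
\begin{array}{c|cccc}
 & K=1 & K=2 & K=3 & K\geq4\\ \hline
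j=1 & 2&1&1&1\\
j=2 & 4&3&2&2\\
j\geq3 & 2j&4&3&2
\end{array}
\end{equation}
The assumptions are those of Section \ref{sec:settings}: independent sojourn times, error-free inspections, and H\"older hazard rates with $\beta\geq1$ that are bounded away from zero. The last two rows are our main contribution. For $K\geq4$, our optimal designs place the inspections in pairs whose spacing equals the bandwidth. Keeping a fixed distance between inspections loses a power of $m$. We also solve the corresponding problem for the hazard rate at zero.

We then consider an unknown regularity. As the bandwidth is now part of the design, it cannot simply be chosen after the experiment. For fixed $K$, we show that a pilot cohort can choose it with no loss in the MISE rate, and we find the exact cost of doing without one. Thus feedback does not improve the rate when $\beta$ is known, but in most cases it does when $\beta$ is unknown.

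We describe the model and the designs in Section \ref{sec:settings}. The minimax rates are stated and proved in Section \ref{sec:conv}, and adaptation is treated in Section \ref{sec:adapt}. Section \ref{sec:aging} returns to the two-phase model.

\section{Settings}\label{sec:settings}

\subsection{The multi-phase model}

An individual goes through $r$ phases, with independent sojourn times $D_1,\dots,D_r$. The hazard rate, density and distribution function of $D_i$ are denoted by $k_i$, $f_i$ and $F_i$. We set
\[
T_0=0,\qquad T_i=D_1+\dots+D_i,\qquad N(t)=\sum_{i=1}^r\one_{\{T_i\leq t\}},
\]
so that $N(t)$ is the number of phases completed at age $t$. We consider $m$ i.i.d. individuals.

\begin{definition}
Let $\beta\geq1$, $L>1$, and let $\ell$ be the largest integer strictly less than $\beta$. For a function $g$ on $[0,2]$, let $\|g\|_\beta$ be the maximum of the supremum norms of $g,\dots,g^{(\ell)}$ and of the $(\beta-\ell)$-H\"older constant of $g^{(\ell)}$. We denote by $\Sigma(\beta,L)$ the set of vectors $k=(k_1,\dots,k_r)$ of hazard rates such that $\|k_i\|_\beta\leq L$ and $k_i\geq1/L$ on $[0,2]$ for all $i$.
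\end{definition}

We fix $j\leq r$ and estimate $k_j$ on $[0,1]$.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the norm of $L^2([0,1])$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\beta,L,r$ unless stated otherwise. They can be chosen uniformly for $\beta$ in a compact interval. On $\Sigma(\beta,L)\subset\Sigma(1,L)$, we have $\|f_i\|_\beta\leq C$ and $\Pp(T_i\leq1)\geq c$.

\subsection{Inspection designs}

\begin{definition}[Sequential design]\label{def:design}
A design proceeds by steps, using a random seed that is independent of the individuals. At each step, as a function of the seed and of all previous answers, it either stops or chooses an individual and an age $t>0$. This age must exceed all ages at which that individual has already been inspected. The answer is the value of $N(t)$ for that individual. We denote by $\mathcal D(m,K)$ the set of designs that inspect each individual at most $K$ times. A design is
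\begin{itemize}
\item \emph{fixed} if all inspection ages are functions of the seed;
\item a \emph{two-cohort design} if it is fixed on a first group of individuals, and the ages for the others are functions of the seed and of the answers of the first group;
\item \emph{$\Delta$-spaced} if the inspection ages of each individual, together with age $0$, are at least $\Delta$ apart.
\end{itemize}
\end{definition}

\begin{remark}
The definition covers a single cohort followed in real time, as well as successive cohorts. Since the ages of an individual increase, a transition cannot be located by bisection.
\end{remark}

An estimator is a function of the seed and of the answers. The minimax risks are
\[
R_j(m,K)=\inf\sup_{k\in\Sigma(\beta,L)}\E\|\hat k_j-k_j\|^2,\qquad
R^0_j(m,K)=\inf\sup_{k\in\Sigma(\beta,L)}\E\big[(\hat k_j(0)-k_j(0))^2\big],
\]
where the infima run over $\mathcal D(m,K)$ and over all estimators.

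We end this section with the kernels that we use. They correct for a timing error of known law. Fix an integer $\ell_0\geq2\beta$.

\begin{lemma}\label{lem:kernel}
For every random variable $\zeta$ with values in $[0,2]$, there is $\psi_\zeta\in C_c^\infty((0,1))$ such that $\E\int\psi_\zeta(z)P(z+\zeta)\dd z=P(0)$ for all polynomials $P$ of degree at most $\ell_0$. The function $\psi_\zeta$ and each of its derivatives are bounded independently of $\zeta$. For $a\in[0,1]$ and $0<b\leq1/4$,
\begin{equation}\label{eq:taylor}
\Big|\E\int\psi_\zeta(z)\,g(a+b(z+\zeta))\dd z-g(a)\Big|\leq C\|g\|_\beta\, b^\beta .
\end{equation}
\end{lemma}

\begin{proof}
The conditions form a triangular system for the moments $\mu_i=\int z^i\psi_\zeta$, $i\leq\ell_0$, with unit diagonal and bounded coefficients. Take $\psi_\zeta=\sum\mu_i\chi_i$, where the functions $\chi_i\in C_c^\infty((0,1))$ are dual to the monomials. Taylor's formula at $a$ gives \eqref{eq:taylor}.
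\end{proof}

We write $\psi_0$ for the kernel corresponding to $\zeta=0$.

\section{Convergence results}\label{sec:conv}

\subsection{Minimax mean integrated square error}\label{sec:mise}

Throughout, $\nu=\nu(j,K)$ is given by \eqref{eq:nu}. We call the pair $(j,K)$ \emph{tuned} unless $K=1$, or $K=2$ and $j\geq3$. The tuned cases are those in which our designs depend on the bandwidth. The proofs for this subsection are given in Section \ref{sec:proofs}.

Let $\Phi_j$ be the $j$-th derivative of $t\mapsto\Pp(T_j\leq t)$ on $[0,2]$, which exists by Lemma \ref{lem:volterra} in the Appendix. We first estimate the function
\begin{equation}\label{eq:target}
g=\begin{cases}
f_1&\text{if } j=1,\\
\Phi_j&\text{if } j\geq2,\ K=1,\\
f_1(0)f_2&\text{if } j=2,\ K\in\{2,3\},\\
\E[e^{-2T_{j-1}}]\,f_j&\text{otherwise.}
\end{cases}
\end{equation}

\begin{prop}[Bias and variance]\label{prop:upper}
Let $0<b\leq1/4$. There are a random schedule of at most $K$ ages, independent of the individual, and a statistic $(Z_b(a))_{a\in[0,1]}$ computed from this schedule and its answers, such that for all $k\in\Sigma(\beta,L)$,
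\begin{equation}\label{eq:Z}
|\E Z_b(a)-g(a)|\leq Cb^\beta,\qquad \E[Z_b(a)^2]\leq\frac{C}{b\min(1,(Kb)^\nu)},
\end{equation}
and $Z_b(a)Z_b(a')=0$ whenever $|a-a'|>b$. The construction depends on $\beta$ only through $\ell_0$. If $(j,K)$ is not tuned, the schedule does not depend on $b$.
\end{prop}

The next proposition bounds what any design can learn at the scale $b$. A gap of length $\delta$ between two inspections enters through
\[
\omega_b(\delta)=\min(\delta,\,b^2/\delta)\leq b .
\]
A gap much shorter than $b$ rarely contains a transition, and a much longer one locates it poorly.

\begin{prop}[Lower bound]\label{prop:lower}
Let $0<b\leq1/4$. For every design in $\mathcal D(m,K)$ and every estimator,
\begin{equation}\label{eq:lower}
\sup_{k\in\Sigma(\beta,L)}\E\|\hat k_j-k_j\|^2\geq\frac{c}{b\,\mathcal I+b^{-2\beta}},
\end{equation}
where $\mathcal I$ may be taken to be any of the following:
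\begin{enumerate}
\item[(i)] $m\min(1,(Kb)^\nu)$;
\item[(ii)] $\min(m,Bb)$, if the design makes at most $B$ inspections in total;
\item[(iii)] $m(b/\Delta)^4$, if $j\geq2$ and the design is $\Delta$-spaced with $\Delta\leq1$;
\item[(iv)] $Kb^{\nu-1}(mb^2+\E U_b)$, if $(j,K)$ is tuned and the design is fixed. Here $U_b$ is the sum of $\omega_b(\delta)$ over all individuals and all differences $\delta$ of consecutive inspection ages, age $0$ included.
\end{enumerate}
\end{prop}

These two propositions lead to our main result.

\begin{thm}[Minimax MISE]\label{thm:main}
Let $\beta\geq1$, $L>1$ and $1\leq j\leq r$. Uniformly in $m\geq1$ and $K\geq1$,
\[
R_j(m,K)\asymp\rho_{\nu(j,K)}(m,K).
\]
The upper bound is attained by a fixed design.
\end{thm}

In particular, the rate of exact observation is attainable if and only if $K$ is at least of order $m^{1/(2\beta+1)}$. The following corollary treats two other natural constraints.

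\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $j\geq2$ and $0<\Delta\leq1$. For every $K$, the minimax MISE over the $\Delta$-spaced designs in $\mathcal D(m,K)$ is at least $c\,(m\Delta^{-4})^{-2\beta/(2\beta+5)}$.
\item[(b)] If only the total number of inspections is limited, to $B\geq1$, then the minimax MISE is of order $m^{-2\beta/(2\beta+1)}+B^{-2\beta/(2\beta+2)}$ for every phase.
\end{enumerate}
\end{corollary}

\subsection{The hazard rate at the boundary}

A design may also be aimed at the single value $k_j(0)$. Set
\[
\nu_0(j,K)=\begin{cases}j-1&\text{if } j=1\text{ or }K=1,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{thm}[Minimax MSE at zero]\label{thm:zero}
Let $\beta\geq1$, $L>1$ and $1\leq j\leq r$. Uniformly in $m\geq1$ and $K\geq1$,
\[
R^0_j(m,K)\asymp\rho_{\nu_0(j,K)}(m,K).
\]
The upper bound is attained by a fixed design.
\end{thm}

Since $\nu_0<\nu$, for fixed $K$ the boundary value can be estimated at a strictly faster rate than the whole curve. The proof is in Section \ref{sec:proofzero}.

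\subsection{Proofs of Section \ref{sec:mise}}\label{sec:proofs}

We write $S=T_{j-1}$, $T=T_j$, $D=D_j$, $f=f_j$ and $F=F_j$. An inspection at age $t$ tells whether $S\leq t$ and whether $T\leq t$.

\subsubsection{Proof of Proposition \ref{prop:upper}}

We use systematic sampling from the exponential law. A \emph{comb of size $n$} is the set of points
\[
x_i=-\log\big(1-(V+i)/n\big),\qquad 0\leq i<n,
\]
where $V$ is uniform on $(0,1)$. These points are at least $1/n$ apart, and $\E\sum_i\varphi(x_i)=n\int_0^\infty\varphi(x)e^{-x}\dd x$. Because the intensity is exponential, the unknown law of $S$ will only appear through the factor $c_S=\E[e^{-2S}]$.

Let $\gamma=\int_0^1e^{-2bs}\dd s\in[1/2,1]$. Let $\xi$ have density $e^{-2bs}/\gamma$ on $[0,1]$, and let $\eta$ be uniform on $[0,1]$ and independent of $\xi$. We denote by $\Lambda$ a uniform variable on $[0,2]$. The ingredients of each schedule are independent. Inspections at nonpositive ages are omitted, since their answer is known.

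\medskip\noindent\textbf{Case 1: $j=1$, $K\geq2$.} Take a comb $(y_i)$ of size $n=\min(\lfloor K/2\rfloor,\lfloor1/b\rfloor)$, and inspect at the ages $y_i$ and $y_i+b$. Set
\[
Z_b(a)=\frac1{nb^2}\sum_i e^{y_i}\one_{\{y_i<T\leq y_i+b\}}\,\psi_\eta\Big(\frac{y_i-a}{b}\Big).
\]
Then $\E Z_b(a)=\E\int\psi_\eta(z)f(a+b(z+\eta))\dd z$. At most one indicator is nonzero, and $\Pp(Z_b(a)\neq0)\leq Cnb^2$. Hence $\E[Z_b(a)^2]\leq C/(nb^2)$.

\medskip\noindent\textbf{Case 2: $j\geq2$, $K\geq4$.} Take two combs $(x_i)$ and $(y_l)$ of size $n=\min(\lfloor K/4\rfloor,\lfloor1/b\rfloor)$. Inspect at $x_i-b$, $x_i$, $y_l$ and $y_l+b$, and set
\[
Z_b(a)=\frac1{\gamma n^2b^3}\sum_{i,l}e^{y_l-x_i}\one_{\{x_i-b<S\leq x_i\}}\one_{\{y_l<T\leq y_l+b\}}\,\psi_{\xi+\eta}\Big(\frac{y_l-x_i-a}{b}\Big).
\]
The pairs $(x_i,y_l)$ have intensity $n^2e^{-x-y}$. We substitute $x=S+bs$ and $y=x+a+bz$. By independence of $S$ and $D$,
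\[
\E Z_b(a)=c_S\,\E\int\psi_{\xi+\eta}(z)f(a+b(z+\xi+\eta))\dd z .
\]
At most one product of indicators is nonzero, and the same computation gives $\Pp(Z_b(a)\neq0)\leq Cn^2b^3$. Hence $\E[Z_b(a)^2]\leq C/(n^2b^3)$.

\medskip\noindent\textbf{Case 3: $j\geq3$, $K=3$.} Let $x$ be exponential with rate $2$. Inspect at $x-b$, $x$ and $x+\Lambda$, and set
\[
Z_b(a)=-\frac1{\gamma b^3}\one_{\{x-b<S\leq x\}}\one_{\{T\leq x+\Lambda\}}\,\psi_\xi'\Big(\frac{\Lambda-a}b\Big).
\]
An integration by parts gives
\[
\E Z_b(a)=-\frac{c_S}{b}\,\E\int\psi'_\xi(z)F(a+b(z+\xi))\dd z=c_S\,\E\int\psi_\xi(z)f(a+b(z+\xi))\dd z.
\]
As $\Pp(Z_b(a)\neq0)\leq Cb^2$, we have $\E[Z_b(a)^2]\leq Cb^{-4}$.

\medskip\noindent\textbf{Case 4: $j\geq3$, $K=2$.} With the same $x$, inspect at $x$ and $x+\Lambda$, and let $Y=\one_{\{S\leq x,\ T>x+\Lambda\}}$. Then $\E[Y\mid\Lambda]=2c_SH(\Lambda)$, where
\[
H(t)=\int_0^\infty e^{-2s}(1-F(t+s))\dd s .
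\]
We have $H'=2H-(1-F)$, so that $f=H''-2H'$. Set
\[
Z_b(a)=Y\,\big(b^{-3}\psi_0''+2b^{-2}\psi_0'\big)\Big(\frac{\Lambda-a}b\Big).
\]
Integrating by parts, $\E Z_b(a)=c_S\int\psi_0(z)f(a+bz)\dd z$. Moreover $\E[Z_b(a)^2]\leq Cb^{-5}$.

\medskip\noindent\textbf{Case 5: $j=2$, $K\in\{2,3\}$.} Here age $0$ acts as a free inspection. Inspect first at an age $x$ uniform on $[0,b]$, and let $W=-b^{-1}\psi_0'(x/b)\one_{\{S\leq x\}}$. Then $\E[W\mid S,D]=b^{-1}\psi_0(S/b)$. If $K=2$, inspect also at $\Lambda+b$, take $\zeta=1$ and set
\[
Z_b(a)=-2b^{-2}W\,\one_{\{T\leq\Lambda+b\}}\,\psi_\zeta'\big((\Lambda-a)/b\big).
\]
If $K=3$, inspect at $\Lambda+b$ and $\Lambda+2b$, take $\zeta=1+\eta$ and set
\[
Z_b(a)=2b^{-2}W\,\one_{\{\Lambda+b<T\leq\Lambda+2b\}}\,\psi_\zeta\big((\Lambda-a)/b\big).
\]
In both cases,
\[
\E Z_b(a)=\E\iint\psi_0(s)\psi_\zeta(z)\,f_1(bs)\,f_2(a+b(z+\zeta-s))\dd s\dd z .
\]
Replacing $f_1$ and $f_2$ by their Taylor polynomials at $0$ and $a$ costs $O(b^\beta)$. The product of these polynomials has degree at most $\ell_0$ in each of $s$ and $z+\zeta$, so its integral is $f_1(0)f_2(a)$. Finally, $|Z_b(a)|\leq Cb^{-3}$ and $\Pp(Z_b(a)\neq0)\leq Cb^K$. Hence $\E[Z_b(a)^2]\leq Cb^{K-6}$.

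\medskip\noindent\textbf{Case 6: $K=1$.} Inspect at $\Lambda$ and set
\[
Z_b(a)=2(-1)^jb^{-j-1}\one_{\{T\leq\Lambda\}}\,\psi_0^{(j)}\big((\Lambda-a)/b\big).
\]
Then $\E Z_b(a)=\int\psi_0(z)\Phi_j(a+bz)\dd z$ and $\E[Z_b(a)^2]\leq Cb^{-2j-1}$. By Lemma \ref{lem:volterra}, $\|\Phi_j\|_\beta\leq C$.

\medskip
In Cases 1 to 4 and 6, the bias bound follows from \eqref{eq:taylor}. In all cases, $Z_b$ vanishes outside a random interval of length $b$. The schedules of Cases 4 and 6 do not involve $b$. \qed

\subsubsection{Proof of Proposition \ref{prop:lower}}\label{sec:prooflower}

As in \cite{BHO}, we combine the van Trees inequality with a bound on the trace of the Fisher information. To obtain such a bound for every design, we perturb the model in which the transitions form a Poisson process. The conditional law of $D$ given the answers is then explicit.

\medskip\noindent\textbf{Step 1: a parametric submodel.} Fix a nonzero $\chi\in C_c^\infty((0,1))$, let $d=\lfloor1/(2b)\rfloor$, and set
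\[
\varphi_l(a)=\big(\chi^{(j+2)}-b\chi^{(j+1)}\big)\Big(\frac{a-1/2}{b}-l\Big),\qquad0\leq l<d .
\]
These functions have disjoint supports in $(1/2,1)$, and $\|\varphi_l\|^2\asymp b$. Integration by parts shows that $\int e^{-a}\varphi_l(a)\dd a=0$. Under $\Pp_\theta$, let $k_i=1$ for $i\neq j$, and let $D$ have density
\[
f_\theta(a)=e^{-a}\Big(1+\sum_l\theta_l\varphi_l(a)\Big),\qquad\theta\in[-\varepsilon,\varepsilon]^d,\quad\varepsilon=c_0b^\beta .
\]
For small $c_0$ we have $\|f_\theta-f_0\|_\beta\leq Cc_0$, and therefore $\|k_j-1\|_\beta\leq Cc_0$. We fix $c_0$ such that the submodel lies in $\Sigma(\beta,L)$ and $f_\theta\geq f_0/2$.

Given $\hat k_j$, truncate it to $[0,L]$ and set $\hat f(a)=\hat k_j(a)\exp(-\int_0^a\hat k_j)$. Then $\|\hat f-f_\theta\|\leq(1+L)\|\hat k_j-k_j\|$. Projecting $e^a\hat f(a)-1$ on the $\varphi_l$ gives estimators $\hat\theta_l$ with
\[
\|\hat k_j-k_j\|^2\geq cb\sum_l(\hat\theta_l-\theta_l)^2 .
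\]

Condition on the seed. The experiment then has finitely many possible outcomes, whose probabilities are positive polynomials in $\theta$. Let $I_l(\theta)$ be its Fisher information for $\theta_l$. Give the $\theta_l$ independent priors with density $\varepsilon^{-1}\cos^2(\pi\theta_l/2\varepsilon)$. The van Trees inequality \cite{GillLevit} states that the Bayes quadratic risk for $\theta_l$ is at least $(\E I_l(\theta)+\pi^2\varepsilon^{-2})^{-1}$. We sum over $l$, average over the seed and use Jensen's inequality. This proves \eqref{eq:lower} with $\mathcal I$ replaced by $\E\sum_lI_l(\theta)$, which it remains to bound.

\medskip\noindent\textbf{Step 2: reduction to one individual.} Given the seed, the history after any step is a product event $A_1\times\dots\times A_m$, where $A_i$ is the set of paths compatible with the answers of individual $i$. Its score is the sum of the terms $\partial_l\log\Pp_\theta(A_i)$. Each term is the conditional expectation of the complete score of individual $i$ given the history, and is thus a centered martingale. Only one of these martingales moves at each step, so they are orthogonal. At the final step,
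\[
I_l(\theta)=\sum_{i=1}^m\E_\theta\big[(\partial_l\log\Pp_\theta(A_i))^2\big].
\]
Now condition also on the paths of all individuals other than $i$. The ages of $i$ are then chosen by a deterministic \emph{rule} from its own previous answers. The possible sets $A_i$ form a partition $\mathcal A$, and the conditional value of the $i$-th term is
\begin{equation}\label{eq:onerule}
\sum_{A\in\mathcal A}\frac{(\E_0[\varphi_l(D)\one_A])^2}{\Pp_\theta(A)}\leq2\,\E_0\big[\E_0[\varphi_l(D)\mid\mathcal A]^2\big].
\end{equation}

From now on we work under $\Pp_0$. We extend $T_1,\dots,T_r$ to a Poisson process of rate $1$, with filtration $(\F_t)$. Let $\G$ be generated by the inspection ages and by the values of this process at these ages. By Jensen's inequality, we may replace $\mathcal A$ by $\G$ in \eqref{eq:onerule}. Let $h$ be the conditional density of $D$ given $\G$. It suffices to bound, for each rule,
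\[
J=\E_0[\En],\qquad\text{where}\quad\En=\sum_l\Big(\int\varphi_l\,h\Big)^2 .
\]

\noindent\textbf{Step 3: the conditional density.} Let $0=t_0<t_1<\dots<t_M$ be the inspection ages, with $M\leq K$, and let $t_{M+1}=\infty$. The \emph{gaps} are the intervals $G_i=(t_{i-1},t_i]$, with lengths $\delta_i$. Each $\delta_i$ is $\F_{t_{i-1}}$-measurable. A gap is \emph{short} if its length is less than $1/4$, and \emph{long} otherwise.

Each atom of $\G$ prescribes the Poisson counts at deterministic ages. Thus, given $\G$, the gaps are independent, the points in a finite gap are uniform, and those in the infinite gap form a Poisson process. Consider a finite gap $G$ of length $\delta$ with $p\geq1$ points. Each of its $p+1$ spacings has density
\[
q_G(x)=\frac p\delta\Big(1-\frac x\delta\Big)^{p-1}\one_{\{0<x<\delta\}}.
\]
We set $\sigma(G)=p/\delta$. For the infinite gap we set $q_G(x)=e^{-x}\one_{\{x>0\}}$ and $\sigma(G)=1$. Write $|\partial^nq|$ for the total variation measure of the $n$-th distributional derivative of $q$. We always have $q_G\leq\sigma(G)$ and $|\partial q_G|(\R)\leq2\sigma(G)$. For a finite gap, $q_G^{(n-1)}$ is monotone on $(0,\infty)$ when $1\leq n\leq p$, so that
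\begin{equation}\label{eq:q}
|\partial^nq_G|((0,\infty))\leq\sigma(G)^n,\qquad n\leq p .
\end{equation}
Since the $\varphi_l$ have disjoint supports, $n$ integrations by parts give
\begin{equation}\label{eq:ibp}
\En\leq C\big(b^n\,|\partial^nh|((1/2,1))\big)^2,\qquad0\leq n\leq j+1 .
\end{equation}
We also note that
\begin{equation}\label{eq:vanish}
\En=0\quad\text{if $h$ is a constant multiple of $e^{-a}$ on $(1/2,1)$, possibly zero.}
\end{equation}

Let $G^+$ be the gap containing $T$ and, if $j\geq2$, let $G^-$ be the gap containing $S$. Set $w(G)=\min(1,b\sigma(G))^2$. There are three situations.
\begin{itemize}
\item If $j=1$, then $h$ is a translate of $q_{G^+}$.
\item If $G^-\neq G^+$, then $S$ is the last point of $G^-$ and $T$ is the first point of $G^+$. Thus $h$ is a translate of $q_{G^-}*q_{G^+}$. We may differentiate either factor, both or neither in \eqref{eq:ibp}, which gives
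\begin{equation}\label{eq:distinct}
\En\leq Cw(G^-)\,w(G^+).
\end{equation}
\item If $G^-=G^+$, then $h=q_{G^+}$. By \eqref{eq:vanish}, $\En=0$ unless this gap is finite and long. It contains at least two points, so \eqref{eq:q} gives
\begin{equation}\label{eq:same}
\En\leq C(b\sigma(G^+))^4\,\one_{\{G^+\text{ long}\}} .
\end{equation}
\end{itemize}
In all three situations, \eqref{eq:ibp} with $n=0$ and $n=1$ gives $\En\leq Cw(G^+)$. In particular $J\leq C$.

\medskip\noindent\textbf{Step 4: summing over the gaps.} Let $(G^*,T^*)$ be either $(G^-,S)$ or $(G^+,T)$. We claim that, for all $i\geq0$ and $s\geq1$, on the event $\{T^*>t_i\}$,
\begin{align}
\E_0\big[\sigma(G^*)^s\one_{\{G^*\text{ long}\}}\mid\F_{t_i}\big]&\leq C_s,\label{eq:long}\\
\E_0\big[w(G^*)\one_{\{G^*\text{ short}\}}\mid\F_{t_i}\big]&\leq2\,\E_0\Big[\sum_{l>i}\omega_b(\delta_l)\one_{\{\delta_l<1/4,\ t_{l-1}<T\}}\Bigm|\F_{t_i}\Big].\label{eq:short}
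\end{align}
Indeed, given $\F_{t_{l-1}}$, the number $p$ of points in a finite gap $G_l$ is Poisson with mean $\delta_l$. If $G_l$ is long and starts before $T^*$, then $\sigma(G_l)^s$ has conditional mean at most $C_s$. On the other hand, $G_l$ contains $T^*$ with conditional probability at least $\Pp(\mathrm{Poisson}(1/4)\geq j)$. Its contribution is therefore at most a constant times this conditional probability, and summing over $l$ gives \eqref{eq:long}. If $G_l$ is short, its contribution is at most
\[
\min\big(\Pp(p\geq1),\ b^2\delta_l^{-2}\E[p^2]\big)\leq2\omega_b(\delta_l),
\]
which gives \eqref{eq:short}.

Let $u$ be a deterministic bound, valid for all $i$, on the conditional expectation on the right of \eqref{eq:short}. Long gaps contribute at most $Cb^2$ to the mean of $w(G^*)$, and short gaps at most $2u$. In \eqref{eq:distinct}, we condition at the right endpoint of $G^-$ and apply these bounds twice. The mean of \eqref{eq:same} is at most $Cb^4$. We obtain
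\begin{equation}\label{eq:J}
J\leq C(u+b^2)\quad\text{if }j=1,\qquad J\leq C(u+b^2)^2\quad\text{if }j\geq2 .
\end{equation}
The term $u^2$ comes only from the event that $G^-$ and $G^+$ are distinct and both short.

\medskip\noindent\textbf{Step 5: at most three inspections.} If $G^-$ and $G^+$ are short and adjacent, then $D<1/2$ and $\En=0$. Also, if $j\geq3$ and $G^-=G_1\neq G^+$, then $G_1$ contains exactly $j-1\geq2$ points. Whatever its length, we get
\begin{equation}\label{eq:first}
\E_0\big[w(G_1)\one_{\{G^-=G_1\neq G^+\}}\big]\leq Cb^2\delta_1^{-2}\,\delta_1^{j-1}e^{-\delta_1}\leq Cb^2 .
\end{equation}
If $K=2$, two distinct finite gaps are adjacent. If $K=3$, the only nonadjacent finite gaps are $G_1$ and $G_3$, and \eqref{eq:first} applies to them when $j\geq3$. Hence
\begin{equation}\label{eq:J3}
J\leq Cb^2(u+b^2)\qquad\text{if }j\geq2,\ K=2,\quad\text{or if }j\geq3,\ K=3 .
\end{equation}

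Suppose that $j\geq3$ and $K=2$. We show that $J\leq Cb^4$. When $G^-\neq G^+$, there are three possibilities.
\begin{itemize}
\item $G^-=G_1$ and $G^+$ is long. The contribution is at most $Cb^4$ by \eqref{eq:distinct}, \eqref{eq:long} and \eqref{eq:first}.
\item $G^-=G_1$ and $G^+=G_2$ is short. Then $\En=0$ unless $G_1$ is long. We have $h=q_{G_1}*q_{G_2}$, and on $(1/2,1)$ this only involves the restriction of $q_{G_1}$ to $(1/4,\infty)$. By \eqref{eq:q}, $|\partial^2h|((1/2,1))\leq\sigma(G_1)^2\leq(4j)^2$. Thus $\En\leq Cb^4$.
\item $G^-=G_2$ and $G^+$ is infinite. If $G_2$ is short, then \eqref{eq:vanish} applies. Otherwise both gaps are long, and the contribution is at most $Cb^4$.
\end{itemize}

Suppose that $K=1$. We show that $J\leq Cb^{2j}$. By \eqref{eq:vanish}, $\En=0$ unless $G_1$ is finite, long, and contains $p\geq j-1$ points. For $j=1$, \eqref{eq:long} then gives the claim. Let $j\geq2$. If $p\geq j$, \eqref{eq:q} and \eqref{eq:ibp} give $\En\leq C(b\sigma(G_1))^{2j}$, and we apply \eqref{eq:long}. If $p=j-1$, then $h$ is the convolution of $q_{G_1}$ with the exponential density, so $h'=q_{G_1}-h$. Iterating this identity and using \eqref{eq:q} for $n\leq j-1$ gives $|\partial^jh|((1/2,1))\leq C$. Hence $\En\leq Cb^{2j}$.

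\medskip\noindent\textbf{Step 6: conclusion.} We can always take $u=Kb$. Together with $J\leq C$, Steps 4 and 5 then give $J\leq C\min(1,(Kb)^\nu)$ for each entry of \eqref{eq:nu}. This is (i).

For (ii), a rule that makes no inspection has $J=0$. For any other rule $M\geq1$, and
\[
J\leq C\,\E_0[w(G^+)]\leq Cb\,\E_0[M]\leq2Cb\,\E_\theta[M].
\]
The sum of the $M$ over all individuals is at most $B$.

For (iii), we have $\omega_b(\delta)\leq\delta b^2/\Delta^2$. The gaps in \eqref{eq:short} have total length at most $(T-t_i)_++1/4$, whose conditional mean is at most $j+1$. We can thus take $u=Cb^2/\Delta^2$ in \eqref{eq:J}.

For (iv), the ages are deterministic given the seed, and we take $u=\sum_{l\leq M}\omega_b(\delta_l)\leq Kb$. In every tuned case, \eqref{eq:J} or \eqref{eq:J3} gives $J\leq CKb^{\nu-1}(u+b^2)$. We sum over the individuals and average over the seed. \qed

\subsubsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

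To pass from $g$ to $k_j$, we need the following \emph{auxiliary quantities}, listed in the order of the four cases of \eqref{eq:target}: none; the function $\Phi_{j-1}$; the function $f_1$ and the number $\Pp(T_2\leq1)$; the number $c_S$.

\begin{lemma}\label{lem:invert}
Given estimates of $g$ and of the auxiliary quantities, let $e$ be the sum of their errors, measured by $\|\cdot\|$ for functions. From these estimates and $L$, one can construct $\hat k_j$ with $0\leq\hat k_j\leq C$ and $\|\hat k_j-k_j\|\leq C(e+1/m)$.
\end{lemma}

\begin{proof}
It suffices to estimate $f$ with this accuracy. Indeed, we can then truncate $\hat f$ to $[0,L]$ and take $\hat k_j(a)=\hat f(a)/\max(e^{-L},1-\int_0^a\hat f)$.

In the last two cases of \eqref{eq:target}, $g$ is $f$ times a factor in $[c,C]$. We divide by an estimate of this factor, truncated to $[c,C]$. In the third case, we obtain it by substitution in
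\[
f_1(0)=\frac{\int_0^1F_1(1-a)g(a)\dd a}{\Pp(T_2\leq1)},
\]
after truncating each estimate to its known range.

In the second case, choose $\tilde k$ in a countable, uniformly dense subset of $\Sigma(1,L)$ so as to minimize, up to $1/m$, the sum of the distances from $\tilde\Phi_j$ and $\tilde\Phi_{j-1}$ to the two estimates. Then $\|\tilde\Phi_j-\Phi_j\|+\|\tilde\Phi_{j-1}-\Phi_{j-1}\|\leq2e+1/m$, and Lemma \ref{lem:volterra} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $b=\frac14\max\big(m^{-1/(2\beta+1)},(mK^\nu)^{-1/(2\beta+1+\nu)}\big)$. Then
\begin{equation}\label{eq:balance}
b^{2\beta}\asymp\rho_\nu(m,K),\qquad mb\min(1,(Kb)^\nu)\asymp b^{-2\beta}.
\end{equation}
The lower bound follows from Proposition \ref{prop:lower}(i).

For the upper bound we may assume $m\geq3$. Split the individuals into three groups of comparable size. On the first group, average independent copies of $Z_b$. By \eqref{eq:Z} and \eqref{eq:balance}, this estimates $g$ with MISE at most $Cb^{2\beta}$.

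The other groups serve for the auxiliary quantities. The functions $\Phi_{j-1}$ and $f_1$ are needed only when $K\leq3$. They are the targets \eqref{eq:target} of the previous phase, for which $\nu$ is smaller, so they are estimated at a faster rate. The numbers $\Pp(T_2\leq1)$ and $c_S=\Pp(S\leq x)$, with $x$ exponential of rate $2$, are estimated by empirical frequencies. This takes one inspection per individual and gives a mean square error of at most $C/m$. Lemma \ref{lem:invert} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is Proposition \ref{prop:lower}(iii) with $b=\frac14(m\Delta^{-4})^{-1/(2\beta+5)}$. For (b), let $b=\frac14\max(m^{-1/(2\beta+1)},B^{-1/(2\beta+2)})$. The lower bound is Proposition \ref{prop:lower}(ii). For the upper bound we may assume that $B$ is large. Apply Theorem \ref{thm:main} with $K=\lceil1/b\rceil$ to $m'=\min(m,\lfloor B/K\rfloor)$ individuals. As $m'\geq cb^{-2\beta-1}$, we get $\rho_\nu(m',K)\leq Cb^{2\beta}$.
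\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}\label{sec:proofzero}

We choose $b$ as in \eqref{eq:balance}, with $\nu_0$ in place of $\nu$. Recall that $k_j(0)=f(0)$.

\medskip\noindent\textbf{Part 1: upper bound.} Let $\Lambda$ now be uniform on $[0,b]$. If $j=1$ or $K=1$, inspect at $\Lambda$ and set, for $i\leq j$,
\[
Z^{(i)}=(-b)^{-i}\psi_0^{(i)}(\Lambda/b)\one_{\{T_i\leq\Lambda\}}.
\]
Its mean is $\Phi_i(0)+O(b^\beta)$. Since $\Pp(T_i\leq b)\leq Cb^i$, its second moment is at most $Cb^{-i}\leq Cb^{-1-\nu_0}$. The sample means thus have mean square error at most $Cb^{2\beta}$. By Lemma \ref{lem:volterra}, $f(0)=\Phi_j(0)/\Phi_{j-1}(0)$, with the convention $\Phi_0(0)=1$. The denominator is at least $L^{-r}$, and we truncate its estimate accordingly.

If $j\geq2$ and $K\geq2$, take a comb $(y_i)$ of size $n=\min(\lfloor K/2\rfloor,\lfloor1/b\rfloor)$. Inspect at $y_i-\Lambda$ and $y_i$, and set
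\[
Y=\sum_ie^{-y_i}\one_{\{y_i-\Lambda<S,\ T\leq y_i\}},\qquad Z=\frac{Y}{nb^2}\,\psi_0''(\Lambda/b).
\]
We have $Y\leq1$ and $\E[Y\mid\Lambda]=nc_SH(\Lambda)$, where now $H(t)=\int_0^te^{-2s}F(s)\dd s\leq Ct^2$. Moreover $H''(t)=e^{-2t}(f(t)-2F(t))$. Hence
\[
\E Z=c_S\int\psi_0(z)H''(bz)\dd z=c_Sf(0)+O(b^\beta),\qquad\E[Z^2]\leq\frac C{nb^2}.
\]
We average $Z$ over half of the individuals, and divide by the truncated estimate of $c_S$ obtained from the other half.

\medskip\noindent\textbf{Part 2: lower bound.} Take $\chi$ smooth on $[0,\infty)$ and supported in $[0,1)$, with $\chi(0)=1$ and $\int_0^1z^n\chi(z)\dd z=0$ for $0\leq n<j$. We repeat Steps 1 and 2 of Section \ref{sec:prooflower} with the single function $\varphi(a)=e^a\chi(a/b)$. Since $k_j(0)=1+\theta$, we obtain
\[
R_j^0(m,K)\geq\frac c{mJ_0+b^{-2\beta}},\qquad J_0=\sup_{\text{rules}}\E_0\Big[\Big(\int\varphi h\Big)^2\Big].
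\]
By \eqref{eq:balance}, it suffices to prove that $J_0\leq Cb\min(1,(Kb)^{\nu_0})$. Jensen's inequality gives $J_0\leq Cb$, which settles the case $j=1$.

Let $j\geq2$ and $P=\Pp_0(D\leq b\mid\G)$. We have $|\int\varphi h|\leq CP$. Also $P\leq b\sigma(G^-)$, because $h\leq\sigma(G^-)$. Therefore
\[
\E_0[P^2]=\E_0\big[P\one_{\{D\leq b\}}\big]\leq b\,\E_0\big[\sigma(G^-)\one_{\{D\leq b\}}\big].
\]
If a finite gap $G_i$ contains $S$, its number of points is at most $j$ plus the number of points in $(T,T+\delta_i]$. We apply the strong Markov property at $T$ and then at $S$. Given $\F_{t_{i-1}}$, the contribution of $G_i$ to the last expectation is at most
\[
\frac{j+\delta_i}{\delta_i}\,b\,\min(1,\delta_i)\leq(j+1)b .
\]
The infinite gap contributes at most $b$. Hence $J_0\leq CKb^2$, which settles the case $K\geq2$.

It remains to prove that $J_0\leq Cb^j$ when $j\geq2$ and there is one inspection, at age $t$. Let $p$ be the number of points before $t$. If $p<j-1$, then $\int\varphi h=0$. If $p=j-1$, then $h\leq1$ and $h'=q_{G_1}-h$. If $p\geq j$, then $h=q_{G_1}$. For $t\leq b$, the mean of $(\int\varphi h)^2$ is thus at most $C(b^2t^{j-1}+t^j)\leq Cb^j$.

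For $t>b$, the density $h$ is smooth on $[0,b]$, and the vanishing moments give
\[
\Big|\int\varphi h\Big|\leq Cb^{j+1}\sup_{[0,b]}\big|(e^ah)^{(j)}\big|.
\]
The supremum is at most $C(1+1/t)^j$ if $p=j-1$, and at most $C(1+p/t)^{j+1}$ if $p\geq j$. As $p$ is Poisson with mean $t$, the mean of $(\int\varphi h)^2$ is at most $Cb^{2j+2}\max(1,t^{-j-2})\leq Cb^j$. \qed

\section{Adaptive choice of the spacing}\label{sec:adapt}

\subsection{Presentation}

In this section, $K$ is fixed and $\beta$ is only known to lie in $[\beta_0,\beta_1]$, with $1\leq\beta_0<\beta_1$. The bound $L$ is known, and we take $\ell_0\geq2\beta_1$. Constants may depend on $K,\beta_0,\beta_1,L,r$.

The selection rules of \cite{BK,GL} compare estimators that are computed at all bandwidths from the same data. In the tuned cases, each bandwidth needs its own schedule, and sharing the individuals among them costs a factor $\log m$. However, a squared distance can be estimated much more accurately than a function. Small pilot groups therefore suffice to select the bandwidth. Related uses of preliminary tests, and related costs of adaptation, appear in distributed estimation \cite{CW,SvZ}.

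Let $n$ be the size of the sample used for the final estimate, and set $\tau_b=b^{-1-\nu}/n$. Let $\mathcal B$ be the set of numbers $2^{-i}$ in $[n^{-1},n^{-1/(2\beta_1+1+\nu)}]$, with extreme elements $b_{\min}$ and $b_{\max}$. Write $g_b=\E Z_b$ and $d_b=g_b-g_{2b}$, and let
\[
s=\lceil\log^2m\rceil,\qquad n'=\lfloor m/(8s|\mathcal B|)\rfloor .
\]
For $b\in\mathcal B\setminus\{b_{\max}\}$, let $\hat d_b$ be the mean of $Z_b$ over $n'$ individuals, minus the mean of $Z_{2b}$ over $n'$ others. If $\hat d'_b$ is an independent copy, then $\langle\hat d_b,\hat d'_b\rangle$ is unbiased for $\|d_b\|^2$. Let $Q_b$ be a median of $s$ independent copies of this scalar product. In total, this pilot experiment uses at most $m/2$ individuals. We select
\begin{equation}\label{eq:select}
\hat b=\min\big(\{b\in\mathcal B\setminus\{b_{\max}\}:Q_b\geq2\tau_b\}\cup\{b_{\max}\}\big),
\end{equation}
and estimate $g$ by the mean $\check g$ of $Z_{\hat b}$ over $n$ further individuals.

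\subsection{Adaptation with two cohorts}

\begin{thm}[Two cohorts]\label{thm:two}
Fix $j$ and $K$. There are a two-cohort design in $\mathcal D(m,K)$ and an estimator $\check k_j$, neither depending on $\beta$, such that for all $\beta\in[\beta_0,\beta_1]$,
\[
\sup_{k\in\Sigma(\beta,L)}\E\|\check k_j-k_j\|^2\leq Cm^{-2\beta/(2\beta+1+\nu)} .
\]
\end{thm}

The proof rests on the following lemma.

\begin{lemma}\label{lem:select}
Let $m$ be large, let $m/(5\log m)\leq n\leq m/2$, and set $b_*=n^{-1/(2\beta+1+\nu)}$. For $k\in\Sigma(\beta,L)$, there is an event $\Omega$, depending only on the pilot experiment, such that $\Pp(\Omega^c)\leq C/m$ and $\E[\|\check g-g\|^2\one_\Omega]\leq Cb_*^{2\beta}$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:upper}, $|\E[Z_b(a)Z_b(a')]|\leq Cb^{-1-\nu}\one_{\{|a-a'|\leq b\}}$. A covariance operator is dominated by the corresponding second moment operator. Thus the covariance operator $\Gamma$ of $\hat d_b$ has trace at most $Cb^{-1-\nu}/n'$ and, by Schur's test, norm at most $Cb^{-\nu}/n'$. Since $n/n'\leq C\log^3m$,
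\[
\mathrm{Var}\,\langle\hat d_b,\hat d_b'\rangle=2\langle d_b,\Gamma d_b\rangle+\mathrm{tr}(\Gamma^2)\leq Cb(\log m)^6\big(\|d_b\|^2+\tau_b\big)^2 .
\]
Now $b_{\max}(\log m)^6\to0$. For large $m$, Chebyshev's inequality shows that each copy is within $(\|d_b\|^2+\tau_b)/2$ of its mean with probability at least $3/4$. Let $\Omega$ be the event that
\[
\big|Q_b-\|d_b\|^2\big|\leq(\|d_b\|^2+\tau_b)/2\qquad\text{for all }b\in\mathcal B\setminus\{b_{\max}\}.
\]
Hoeffding's inequality gives $\Pp(\Omega^c)\leq|\mathcal B|e^{-s/8}\leq C/m$.

We work on $\Omega$. If $\hat b<b_{\max}$, then $\tau_{\hat b}\leq\|d_{\hat b}\|^2\leq C\hat b^{2\beta}$, so that $\hat b\geq cb_*$. This also holds if $\hat b=b_{\max}$, because $b_{\max}\geq b_*/2$. Given the pilot experiment, the integrated variance of $\check g$ is therefore at most $C\tau_{\hat b}\leq Cb_*^{2\beta}$.

For $b<\hat b$, we have $Q_b<2\tau_b$ and hence $\|d_b\|^2\leq5\tau_b$. It follows that
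\[
\|g_{\hat b}-g\|\leq Cb_{\min}^\beta+\sum_{b\in\mathcal B,\ b<\hat b}\min\big(\sqrt{5\tau_b},\,Cb^\beta\big)\leq Cb_*^\beta,
\]
since the terms decrease geometrically on both sides of $b_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We may assume that $m$ is large. The pilot experiment is the first cohort, and the second has $n=\lfloor m/2\rfloor$ individuals. As in the proof of Theorem \ref{thm:main}, we run this procedure on a fixed fraction of the sample, and use the rest for the auxiliary quantities. An auxiliary function is estimated by the same procedure, with its own smaller exponent. We conclude by Lemmas \ref{lem:select} and \ref{lem:invert}. The final estimator is bounded, so the exceptional events contribute $O(1/m)$.
\end{proof}

\subsection{Adaptation with a fixed design}

\begin{thm}[Fixed designs]\label{thm:fixed}
Fix $j$ and $K$. Let $m_*=m/\log m$ if $(j,K)$ is tuned, and $m_*=m$ otherwise. For $m\geq2$,
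\[
\inf\ \sup_{\beta\in[\beta_0,\beta_1]}\ m_*^{2\beta/(2\beta+1+\nu)}\sup_{k\in\Sigma(\beta,L)}\E\|\hat k_j-k_j\|^2\asymp1,
\]
where the infimum runs over the fixed designs in $\mathcal D(m,K)$ and over all estimators.
\end{thm}

\begin{proof}
We may assume that $m$ is large.

\textbf{Step 1: upper bound.} If $(j,K)$ is not tuned, the schedules do not depend on $b$, and the design of Theorem \ref{thm:two} is already fixed. Otherwise, take $n=\lfloor m/(4\log m)\rfloor$ and assign in advance a group of $n$ individuals to each $b\in\mathcal B$. This is possible because $|\mathcal B|\leq2\log m$. After the experiment, compute $\hat b$ by \eqref{eq:select} and use the group assigned to it. Lemma \ref{lem:select} applies, and we conclude as before.

\textbf{Step 2: lower bound.} If $(j,K)$ is not tuned, it follows from Theorem \ref{thm:main}. Otherwise, note that for every $\delta>0$,
\[
\sum_{b\in\{2^{-i}\}}\frac{\omega_b(\delta)}b=\sum_{b\in\{2^{-i}\}}\min\Big(\frac\delta b,\frac b\delta\Big)\leq4 .
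\]
Every fixed design thus satisfies $\sum_b\E U_b/b\leq4Km$. As $\beta$ runs over $[\beta_0,\beta_1]$, the bandwidth $b=m_*^{-1/(2\beta+1+\nu)}$ takes at least $c\log m$ values of the form $2^{-i}$. For one of them, $\E U_b\leq Cm_*b$. We also have $mb^2\leq Cm_*b$. For the corresponding $\beta$, Proposition \ref{prop:lower}(iv) bounds the risk from below by
\[
\frac c{m_*b^{1+\nu}+b^{-2\beta}}=\frac c2\,m_*^{-2\beta/(2\beta+1+\nu)}.\qedhere
\]
\end{proof}

\section{Hazard rate estimation in the two-phase model}\label{sec:aging}

In the aging model, $r=2$, $k_1$ is the rate of entry into the Smurf phase, and $k_2$ is the death rate in that phase. For $\beta=2$, our results give the following orders for the minimax MISE of $k_2$.

\begin{center}
\begin{tabular}{lc}
Observation scheme & MISE\\ \hline\noalign{\smallskip}
$K\geq m^{1/5}$ inspections per individual & $m^{-4/5}$\\
Total budget proportional to $m$, freely shared & $m^{-4/6}$\\
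Fixed $K\geq3$ & $m^{-4/7}$\\
$K=2$ & $m^{-4/8}$\\
$K=1$ & $m^{-4/9}$\\
Fixed minimal spacing, any $K$ & at least $m^{-4/9}$\\ \hline
\end{tabular}
\end{center}

For large samples, two well-placed inspections per individual are thus better than any number of daily ones. The initial death rate $k_2(0)$ has minimax mean square error of order $m^{-4/5}+(mK)^{-2/3}$. For $K\geq2$, our estimator of it uses the individuals that cross the whole Smurf phase between two close inspections.

The designs for $K\leq3$ behind the table rely on $k_1(0)>0$, which may fail if young individuals never turn Smurf. Cases 2 to 4 in the proof of Proposition \ref{prop:upper} do not. They only require that $S$ is independent of $D$ and that $\E[e^{-2S}]$ is bounded below. Under these weaker conditions on the first phase, the upper bound \eqref{eq:rate} holds for $k_2$ with $\nu=4$, $3$ and $2$ for $K=2$, $K=3$ and $K\geq4$ respectively.

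\section{Concluding remarks}

In this work, we have treated the inspection times as part of the estimation procedure, and found the resulting minimax rates for every phase and every number of inspections. Under a fixed cap $K$, the MISE exponent stops improving at $K=2$ for the first phase, at $K=3$ for the second, and at $K=4$ for all others. In the tuned cases, the bandwidth is also a distance between inspections, which is why its choice benefits from a pilot cohort.

Our results concern orders of magnitude. We have not determined optimal constants, which feedback may improve, nor studied finite-sample performance. The close inspections that we use presuppose an instantaneous transition and an exact assay. Misclassified phases, dependent sojourn times, and exactly recorded death times lead to different experiments, which are not covered here.

\appendix
\section{Appendix}

\subsection{A technical lemma}

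\begin{lemma}\label{lem:volterra}
For $k\in\Sigma(\beta,L)$ and $i\leq r$, the function $\Phi_i$ exists, $\|\Phi_i\|_\beta\leq C$ and $\Phi_i(0)=f_1(0)\cdots f_i(0)$. The map $k\mapsto\Phi_i$ is continuous on $\Sigma(1,L)$ for the uniform norm. For $k,\tilde k\in\Sigma(1,L)$ and $j\geq2$,
\[
\|\tilde f_j-f_j\|\leq C\big(\|\tilde\Phi_j-\Phi_j\|+\|\tilde\Phi_{j-1}-\Phi_{j-1}\|\big).
\]
\end{lemma}

\begin{proof}
Let $*$ denote convolution on the half-line. For Lipschitz functions $u,v$ on $[0,2]$, consider the Duhamel product $u\circledast v=(u*v)'$. It is commutative, and
\begin{equation}\label{eq:duhamel}
u\circledast v=u(0)v+u'*v=u(0)v+v(0)\big(u-u(0)\big)+1*(u'*v').
\end{equation}
Convolution preserves boundedness and each H\"older class on $[0,2]$. This is immediate for exponents at most $1$, and follows for larger ones by induction from the first identity. The second identity then gives $\|u\circledast v\|_\beta\leq C\|u\|_\beta\|v\|_\beta$ for $\beta\geq1$. Since $u*v=1*(u\circledast v)$, we have $\Phi_1=f_1$ and $\Phi_i=\Phi_{i-1}\circledast f_i$. This proves the first assertions. Continuity follows from the first identity in \eqref{eq:duhamel} and from commutativity.

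Let $v=\tilde f_j-f_j$. Then
\[
\tilde\Phi_{j-1}(0)\,v+\tilde\Phi_{j-1}'*v=\tilde\Phi_j-\Phi_j+f_j\circledast(\Phi_{j-1}-\tilde\Phi_{j-1}).
\]
Call the right-hand side $z$. By \eqref{eq:duhamel}, $\|z\|\leq\|\tilde\Phi_j-\Phi_j\|+C\|\tilde\Phi_{j-1}-\Phi_{j-1}\|$. As $\tilde\Phi_{j-1}(0)\geq L^{-r}$ and $|\tilde\Phi'_{j-1}|\leq C$, we have $|v(a)|\leq C|z(a)|+C\int_0^a|v|$. Gronwall's lemma yields $\|v\|\leq C\|z\|$.
\end{proof}

\end{document}
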